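\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{A percolation transition in errors-in-variables matrix regression with low-rank covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators for errors-in-variables matrix regression correct the loss entry by entry, and make no use of low rank in the covariate matrices themselves. We show that this structure causes a phase transition in the minimax rate. Let a $d\times d$ parameter of rank at most $r$, $r\geq2$, be measured through $N$ rank-one covariates with no zero entries, whose law is unknown but well conditioned and has bounded fourth moments. Each covariate entry is seen with probability $p\geq d^{-2}$. At unit signal and noise levels, the minimax squared Frobenius error has order $\min\{1,rd/(N\pi^2)\}$, where $\pi$ is the probability that a row and a column are connected in the bipartite graph of observed entries. For the known Gaussian rank-one law, $\pi^2$ becomes $\pi$. With unknown law, the required sample size therefore falls from $rd^3$ through $rd^{7/3}$ to $rd$ as $pd$ crosses $1$. A proximal gradient method attains these rates in polynomial time up to a factor $\log d$. For known Gaussian factor laws with any spectrum, and with additive noise as well as missing entries, we show that the gain over entrywise correction comes from the covariate energy above an explicit threshold. There the upper and lower bounds agree up to constants in the rate and in the threshold, for large $N$ and outside one logarithmic window of $p$.
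\end{abstract}

\section{Introduction}\label{sec-intro}

In matrix regression, a parameter $\Theta^*\in\R^{d\times d}$ of rank $r$ is estimated from $N$ noisy inner products with covariate matrices. For fully observed Gaussian covariates the optimal squared error has order $rd/N$ \cite{CP,NW}. In many instances of the model the covariates have low rank too. They have rank one in bilinear measurement schemes \cite{CZ}, and images or multichannel recordings often have decaying singular values.

When the covariates are noisy or incomplete, one can either impute them or correct the loss. For sparse regression, Loh and Wainwright \cite{LW} replaced the unavailable sample moments by unbiased surrogates. If each entry is observed with probability $p$, Wang et al.\ \cite{WWBS} obtained squared errors proportional to $1/p$ for a known covariance and to $1/p^2$ for an unknown one. The matching lower bound in the second case was completed by Risebrow and Berrett \cite{RB}. Imputation by conditional means is the classical regression calibration \cite{CRSC}, and its high-dimensional version was analysed in \cite{CEM}. Principal component regression \cite{ASSS} exploits a different kind of low rank, in which all samples lie near one subspace.

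For matrix regression, Li and Wu \cite{LiWu} combined the corrected loss with nonconvex spectral regularizers and bounded the error of every stationary point; see also \cite{LiWu2}. They favour correction on the ground that inaccurate imputation brings in new errors, and they study Gaussian ensembles, whose members have full rank. This leaves a basic question about their general model. If the covariates have low rank, is entrywise correction still optimal, and if not, what is the true cost of the corruption? The question is sharpest when there are too few entries to complete the individual covariates.

The contributions of this paper are as follows. First, we propose to fill in exactly those entries that the observations determine, and to correct for the others. This replaces $p$ in the recovery bound by the probability $\pi$ that an entry is determined, without knowledge of the covariate law (cf.\ Theorem \ref{thm-up}). Second, for rank-one covariates with no zero entries, we prove that the resulting rate is minimax optimal for every $p\geq d^{-2}$ and every $N$, at bounded signal-to-noise ratio (cf.\ Theorem \ref{thm-main}). Here $\pi$ is the two-point function of bond percolation on the complete bipartite graph. At unit signal and noise levels, the sample size needed for a small fixed error has the following order.
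\begin{center}
\begin{tabular}{lccc}
\hline
 & $pd<1$ fixed & $pd=1$ & $pd>1$ fixed\\
\hline
known Gaussian rank-one law & $rd^2$ & $rd^{5/3}$ & $rd$\\
unknown rank-one law (Assumption \ref{as}), $r\geq2$ & $rd^3$ & $rd^{7/3}$ & $rd$\\
\hline
\end{tabular}
\end{center}
Thus $1.01d$ of the $d^2$ entries already give the complete-data order, although more than a third of the rows of a typical covariate are entirely unobserved. The guarantee for entrywise correction is worse there by a factor of order $d^2$. Third, for known Gaussian factor laws with an arbitrary spectrum, we identify up to constants which part of the spectrum improves on entrywise correction, under missing data, additive noise or both (cf.\ Theorem \ref{thm-gen}). The lower bound in this last result matches only for large $N$, and it excludes $1/2<pd<\log d$ when the additive noise is small.

Section \ref{sec-setup} introduces the loss and the regularity conditions. Section \ref{sec-main} contains the recovery bounds and the minimax rates for rank-one covariates. General spectra are treated in Section \ref{sec-gen}, and Section \ref{sec-con} concludes.

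Some notation is used throughout. We write $\ip{A}{A'}=\operatorname{tr}(A^\top A')$, and $\fro{\cdot}$, $\op{\cdot}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Matrix positions are denoted by $e,f\in[d]^2$, and $A_S$ agrees with $A$ on $S$ and vanishes elsewhere. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. The positive constants $c,C$, and those implicit in $\asymp$, depend at most on the constant $\kappa$ of Assumption \ref{as}. We always assume $d\geq C$ and $1\leq r\leq d$.

\section{Problem setup}\label{sec-setup}

\subsection{A completed and corrected loss}

Consider the model
\begin{equation}\label{model}
y_i=\ip{X_i}{\Theta^*}+\epsilon_i,\quad i=1,\dots,N,\qquad \operatorname{rank}(\Theta^*)\leq r,\quad \fro{\Theta^*}\leq B.
\end{equation}
The covariates $X_i\in\R^{d\times d}$ are i.i.d., and the $\epsilon_i\sim\N(0,\sigma^2)$ are i.i.d.\ and independent of them. Each position belongs to the mask $\Omega_i$ with probability $p$, independently of everything else. We observe $y_i$, $\Omega_i$ and $Z_i=(X_i)_{\Omega_i}$. The index $i$ is dropped for a generic observation, and $\Sigma$ is the operator with entries $\Sigma_{ef}=\E X_eX_f$.

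For a class $\mathcal C$ of covariate laws, the minimax error $\Risk(\mathcal C)$ is the infimum of all $t$ for which some estimator satisfies $\fro{\hat\Theta-\Theta^*}^2\leq t$ with probability at least $3/4$, for every law in $\mathcal C$ and every $\Theta^*$ in \eqref{model}. The estimator may depend on $p,r,B,\sigma$ and $\mathcal C$.

\begin{Definition}
A completion rule is an increasing map $\Omega\mapsto\bar\Omega\supseteq\Omega$ on subsets of $[d]^2$ that commutes with row and column permutations. It is valid for a class of laws if, under each of them, $X_{\bar\Omega}$ is almost surely the same known function of $(\Omega,X_\Omega)$.
\end{Definition}

Given a valid rule, put $c_e=1\{e\in\bar\Omega\}$, $\pi=\E c_e$ and $\pi_{ef}=\E c_ec_f$. From one observation we form
\begin{equation}\label{sur}
\hat\Gamma_{ef}=\frac{c_ec_fX_eX_f}{\pi_{ef}},\qquad \hat\Upsilon_e=\frac{c_eX_e\,y}{\pi},
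\end{equation}
and the loss $\frac12\ip{\Theta}{\hat\Gamma\Theta}-\ip{\hat\Upsilon}{\Theta}$. Since the mask is independent of $(X,y)$, its gradient has mean $\Sigma(\Theta-\Theta^*)$.

The \emph{identity rule} $\bar\Omega=\Omega$ is always valid, and it gives the surrogates of \cite{LiWu,LW}. For the second rule, view $\Omega$ as a bipartite graph on the rows and columns, and call its connected components clusters. The \emph{cluster rule} puts $(j,l)$ in $\bar\Omega$ when row $j$ and column $l$ share a cluster. It is valid for rank-one matrices with no zero entries, because $X_{jl}=X_{jl'}X_{j'l}/X_{j'l'}$ can be applied along a path; see \cite{KTT}.

\subsection{Regularity conditions}

Fix a constant $\kappa\geq6$.

\begin{Assumption}\label{as}
For all $A\in\R^{d\times d}$, $\ \E\ip XA^2\geq\kappa^{-1}\fro A^2$ and $\E\ip XA^4\leq\kappa^2\fro A^4$.
\end{Assumption}

In particular $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Let $\mathcal C_1$ be the class of laws satisfying Assumption \ref{as} under which $X$ almost surely has rank one and no zero entry. The two factors of $X$ may be dependent. The class contains the law $\mathbb G_1$ of $ab^\top$ for independent $a,b\sim\N(0,I_d)$.

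Two technical lemmas close this section. The first evaluates $\pi$ for the cluster rule. Put $x=pd$ and
\begin{equation}\label{Pi}
\Pi=\begin{cases}
p/(1-x), & x\leq1-d^{-1/3},\\
d^{-2/3}, & |x-1|<d^{-1/3},\\
\min\{1,(x-1)^2\}, & x\geq1+d^{-1/3}.
\end{cases}
\end{equation}
These exponents are the familiar ones for random graphs. We need a uniform second moment bound as well, so we include an exploration argument in the spirit of \cite{NP}.

\begin{Lemma}\label{lem-perc}
Let $p\geq d^{-2}$, and let $Q=\sum_K|K|^2$, where the sum is over clusters with at least two vertices. For the cluster rule, $\pi\asymp\Pi$ and $\E Q^2\leq Cd^4\Pi^2$.
\end{Lemma}

\begin{proof}
Let $K$ be the cluster of row $1$, and let $T_n$ be the total size of a branching process with $\Bin(n,p)$ offspring. Exploring $K$ vertex by vertex gives
\[
\Pp(T_{d-k}\geq k)\leq\Pp(|K|\geq k)\leq\Pp(T_d\geq k).
\]
Write $\mu=np$. We use the following classical facts; see \cite[Chapter 3]{vdH} for background. If $n\geq4$ and $\mu\in[1/4,2]$, the survival probability has order $(\mu-1)_+$. The identity $\Pp(T_n=k)=k^{-1}\Pp(\Bin(kn,p)=k-1)$ and Stirling's formula then give
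\begin{equation}\label{bp}
c\{(\mu-1)_++k^{-1/2}e^{-Ck(\mu-1)^2}\}\leq\Pp(T_n\geq k)\leq C\{(\mu-1)_++k^{-1/2}\}.
\end{equation}
If $\mu<1$, conditioning on the first generation gives $\E(T_n-1)=\mu/(1-\mu)$ and $\E(T_n-1)^3\leq C\mu(1-\mu)^{-5}$.

\emph{Lower bound.} A union bound over the last edge of a path shows that two given rows are connected with probability at most $x\pi$. Hence $\E|K|-1\leq(1+x)d\pi$. For $x\leq1/2$ it suffices that $\pi\geq p$. For $1/2\leq x\leq1$, take $\varepsilon=\max\{1-x,d^{-1/3}\}$ and $k=\lceil2\varepsilon^{-2}\rceil\leq3\varepsilon d$. Then \eqref{bp} gives $\Pp(|K|\geq k)\geq c\varepsilon$, so $\pi\geq c/(d\varepsilon)$. For $x=1+\varepsilon$ with $d^{-1/3}\leq\varepsilon\leq1$, take $k=\lfloor\varepsilon d/4\rfloor$. Then $(d-k)p\geq1+\varepsilon/2$, so $\Pp(|K|\geq k)\geq c\varepsilon$ and $\pi\geq c\varepsilon^2$. Monotonicity in $p$ covers the remaining values.

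\emph{Upper bounds.} As $d^2\pi\leq\E Q$, it suffices to bound $\E Q^2$. By symmetry we may replace $Q$ by $Q'$, in which only the rows of each cluster are counted. Let $\tau$ be the number of rows in $K$. The variable $Q'$ is increasing in $\Omega$. Given one cluster, the rest of the graph is percolation on the remaining vertices. Therefore
\begin{equation}\label{Q2}
\E Q'^2\leq d\,\E[\tau^3;|K|\geq2]+\big(d\,\E[\tau;|K|\geq2]\big)^2 .
\end{equation}
If $x=1-\varepsilon$ with $\varepsilon\geq d^{-1/3}$, we use $\tau\leq|K|-1$ on $\{|K|\geq2\}$. The right side of \eqref{Q2} is then at most $Cdx\varepsilon^{-5}+d^2x^2\varepsilon^{-2}$. This is at most $Cd^4\Pi^2$, because $dx\varepsilon^3\geq1/8$.

By monotonicity and $Q\leq4d^2$, it remains to treat $x=1+\varepsilon$ with $d^{-1/3}\leq\varepsilon\leq1$. Process one active row at a time: expose its unseen neighbouring columns, and then activate their unseen neighbouring rows. Let $A_t$ be the number of active rows after $t$ steps, so that $A_0=1$ and $A_t=0$ exactly when $t\geq\tau$. Given the past, the number of rows activated in step $t+1$ is dominated by $\Bin((d-t)Y,p)$ with $Y\sim\Bin(d,p)$. Put $h=\varepsilon d$ and $\theta=1/(\varepsilon^2d)\leq\varepsilon$. On $\{A_t>0\}$,
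\[
\log\E\big[e^{\theta(A_{t+1}-A_t)}\mid\text{past}\big]\leq\theta\{x^2(1-t/d)-1\}+C\theta^2\leq(C_1-t/h)/h .
\]
Hence $\Phi_t=\E e^{\theta A_t}-1$ satisfies
\[
\Phi_{t+1}\leq\Phi_t+\big(e^{(C_1-t/h)/h}-1\big)\big(\Phi_t+\Pp(\tau>t)\big).
\]
Let $t_0=\lceil(C_1+1)h\rceil$. By \eqref{bp}, $\sum_{t<t_0}\Pp(\tau>t)\leq C(\varepsilon h+\sqrt h)\leq C\varepsilon h$. Since $\Phi_0\leq2\varepsilon$, the recursion gives $\Phi_{t_0}\leq C\varepsilon$. For $t\geq t_0$ it gives $\Phi_{t+1}\leq\Phi_t-(\Phi_t+\Pp(\tau>t))/(2h)$. Consequently
\[
\sum_{u\geq t}\Pp(\tau>u)\leq C\varepsilon he^{-t/(2h)}\quad\text{for all }t\geq0 .
\]
Thus $\E\tau\leq C\varepsilon h$ and $\E\tau^3\leq C\varepsilon h^3$, and \eqref{Q2} is at most $C\varepsilon^4d^4$.
\end{proof}

The second lemma lets us work with second moments only. Its two estimators are known \cite{LM,Minsker}.

\begin{Lemma}\label{lem-mean}
Let $G_1,\dots,G_n$, $n\geq0$, be i.i.d.\ copies of $G\in\R^{d\times d}$, where $\E\ip GA^2\leq v\fro A^2$ for all $A$. For $u\geq1$ there is an estimator with
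\[
\op{\hat G-\E G}\leq C\sqrt{v(d+u)/(n+1)}
\]
with probability at least $1-e^{-u}$. A polynomial-time estimator achieves the same with $d(\log d+u)$ in place of $d+u$.
\end{Lemma}

\begin{proof}
If $n\leq C(d+u)$, take $\hat G=0$ and use $\op{\E G}\leq\sqrt v$. Otherwise take a $1/4$-net of the unit sphere with at most $9^d$ points. Median-of-means estimates $s^\top(\E G)t$ within $C\sqrt{v(d+u)/n}$ for all pairs $s,t$ in the net, with the stated probability. Let $\hat G$ be a best uniform fit to these estimates. The operator norm is at most twice the maximum over the net, which proves the first claim.

For the second claim, the symmetric dilation $\tilde G$ of $G$ has $\op{\E\tilde G^2}\leq vd$. Let $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ act on eigenvalues. By \cite[Section 3]{Minsker}, $(n\theta)^{-1}\sum_i\psi(\theta\tilde G_i)$ is within $t$ of $\E\tilde G$ in operator norm, except with probability $4d\exp(-n\theta t+n\theta^2vd/2)$. Take $\theta=t/(vd)$.
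\end{proof}

\section{Main results}\label{sec-main}

\subsection{Statistical recovery bounds}

Our estimator is a proximal gradient method in which each gradient is estimated robustly from a fresh batch, a device also used in \cite{PSBR}.

\begin{Lemma}\label{lem-alg}
Let $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $v\geq B^2$. Suppose that, for each $\Theta$ with $\fro\Theta\leq B$, one observation yields a matrix $G(\Theta)$ with
\[
\E G(\Theta)=\Sigma(\Theta-\Theta^*),\qquad \E\ip{G(\Theta)}A^2\leq v\fro A^2\quad\text{for all }A .
\]
Then some estimator satisfies $\fro{\hat\Theta-\Theta^*}^2\leq Cvrd/N$ with probability at least $1-1/d$. If $G$ is computable in polynomial time, a polynomial-time estimator achieves this with an extra factor $\log d$.
\end{Lemma}

\begin{proof}
Put $\theta=1-\kappa^{-2}$ and $T=\lceil\kappa^2\log(2N)\rceil$, and start from $\Theta=0$. For $i=T-1,\dots,0$, estimate $\E G(\Theta)$ from $n_i=\lfloor(1-\theta)\theta^iN\rfloor$ fresh observations by Lemma \ref{lem-mean}, with $u=\log d+i+1$. Let $\lambda_i$ be the error bound of that lemma, and replace $\Theta$ by
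\[
\Theta^+=\mathop{\mathrm{arg\,min}}_{\fro M\leq B}\ \tfrac12\fro{M-\Theta+\hat G/\kappa}^2+(\lambda_i/\kappa)\|M\|_* .
\]
This step is singular value soft thresholding followed by rescaling. All the error bounds hold together with probability at least $1-1/d$.

Write $\Delta=\Theta-\Theta^*$ and $\Delta^+=\Theta^+-\Theta^*$. The optimality condition, tested at $\Theta^*$, gives
\[
\fro{\Delta^+}^2\leq\ip{(I-\Sigma/\kappa)\Delta}{\Delta^+}+(\lambda_i/\kappa)\big(\|\Delta^+\|_*+\|\Theta^*\|_*-\|\Theta^+\|_*\big).
\]
By decomposability of the nuclear norm \cite{NW}, the last bracket is at most $2\sqrt{2r}\fro{\Delta^+}$. Hence $\fro{\Delta^+}\leq\theta\fro\Delta+C\sqrt r\lambda_i$, and the final error is at most
\[
\theta^TB+C\sqrt{vrd/N}\sum_{i\geq0}\theta^{i/2}\sqrt{1+i}\leq C\sqrt{vrd/N}.
\]
The polynomial-time version multiplies this bound by $C\sqrt{\log d}$.
\end{proof}

\begin{Theorem}\label{thm-up}
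Suppose that Assumption \ref{as} holds, and let $\pi$ belong to a valid completion rule. There is an estimator, using no other knowledge of the covariate law, such that with probability at least $1-1/d$,
\begin{equation}\label{up}
\fro{\hat\Theta-\Theta^*}^2\leq C\frac{rd}N\Big(\frac{\sigma^2}\pi+\frac{B^2}{\pi^2}\Big).
\end{equation}
If $\Sigma$ is known, $B^2/\pi^2$ can be replaced by $B^2/\pi$. For the identity and cluster rules, both bounds are attained in polynomial time with an extra factor $\log d$.
\end{Theorem}

\begin{proof}
Conditioning on the mask and using Assumption \ref{as}, we have
\[
\E\ip{\hat\Upsilon}A^2\leq\pi^{-2}(\kappa\sigma^2+\kappa^2B^2)\,\E\fro{A_{\bar\Omega}}^2=\pi^{-1}(\kappa\sigma^2+\kappa^2B^2)\fro A^2 .
\]
For known $\Sigma$, apply Lemma \ref{lem-alg} to $G(\Theta)=\Sigma\Theta-\hat\Upsilon$.

For unknown $\Sigma$ we use $G(\Theta)=\hat\Gamma\Theta-\hat\Upsilon$. Pairs $(e,f)$ fall into four types $\tau$, according to whether their rows agree and whether their columns agree. On each type $\pi_{ef}$ has a constant value $\pi_\tau$. The events $\{c_e=1\}$ are increasing, so $\pi_\tau\geq\pi^2$ by Harris' inequality \cite{Harris}. Write
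\[
\ip A{\hat\Gamma\Theta}=\sum_\tau U_\tau/\pi_\tau,\qquad U_\tau=\sum_{(e,f)\in\tau}A_e\Theta_fc_ec_fX_eX_f .
\]
For $S\times S'\subseteq\tau$, put $U(S,S')=\ip X{A_{S\cap\bar\Omega}}\ip X{\Theta_{S'\cap\bar\Omega}}$. The Cauchy--Schwarz inequality, applied given the mask, yields
\[
\|U(S,S')\|_2^2\leq\kappa^2\,\E\big[\fro{A_{S\cap\bar\Omega}}^2\fro{\Theta_{S'\cap\bar\Omega}}^2\big]=\kappa^2\pi_\tau\fro{A_S}^2\fro{\Theta_{S'}}^2 .
\]
With $I,J$ independent uniform subsets of $[d]$, the four sums $U_\tau$ equal
\begin{gather*}
16\,\E_{I,J}\,U(I\times J,I^c\times J^c),\qquad 4\,\E_J\sum_jU(\{j\}\times J,\{j\}\times J^c),\\
4\,\E_I\sum_lU(I\times\{l\},I^c\times\{l\}),\qquad \sum_eU(\{e\},\{e\}).
\end{gather*}
The triangle and Cauchy--Schwarz inequalities give $\|U_\tau\|_2\leq16\kappa\sqrt{\pi_\tau}\fro A\fro\Theta$ in each case. Thus $\|\ip A{\hat\Gamma\Theta}\|_2\leq CB\fro A/\pi$, and Lemma \ref{lem-alg} gives \eqref{up}.

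For the cluster rule, the four weights are sums over the row and column counts of at most two clusters. They are computable in polynomial time from the usual recursion for the probability that a random bipartite graph is connected.
\end{proof}

\begin{Remark}\label{rem-plug}
(i) The identity rule gives \eqref{up} with $\pi=p$ for covariates of any rank. This is the matrix analogue of the bound in \cite{WWBS}.

(ii) The recovery bound of \cite[Theorem 1]{LiWu} has order $r\lambda^2$, where $\lambda$ must exceed the operator norm of the empirical gradient at $\Theta^*$. Take the law $\mathbb G_1$, and let $\Theta^*$ have the single nonzero entry $\Theta^*_{11}=B$. Outside the first row and column, each entry of that gradient has variance $v/N$, where $v=\sigma^2/p+B^2(1-p)/p^2$. Its expected squared operator norm is therefore at least $cvd/N$. For $B=\sigma$ and fixed $pd>1$, the resulting guarantee exceeds that of the cluster rule by a factor of order $d^2$. We do not use the gradient bounds in \cite[Propositions 1 and 2]{LiWu}, whose argument controls the largest entry rather than the operator norm.
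\end{Remark}

\subsection{Minimax rates for rank-one covariates}

The cluster rule ignores the entries joining different clusters, although the data carry information about their magnitudes. Our main result shows that no estimator can turn this information into a better worst-case rate.

\begin{Theorem}\label{thm-main}
Let $d^{-2}\leq p\leq1$ and $0<B\leq\sigma$, and let $\Pi$ be given by \eqref{Pi}. For all $N\geq1$,
\begin{align}
\Risk(\{\mathbb G_1\})&\asymp\min\Big\{B^2,\ \frac{rd}N\,\frac{\sigma^2}\Pi\Big\},\label{known}\\
\Risk(\mathcal C_1)&\asymp\min\Big\{B^2,\ \frac{rd}N\Big(\frac{\sigma^2}\Pi+\frac{B^2}{\Pi^2}\Big)\Big\}\qquad\text{if }r\geq2.\label{unknown}
\end{align}
\end{Theorem}

\begin{Remark}
(i) If $pd$ stays below a constant smaller than $1$, then $\Pi\asymp p$ and the identity rule is optimal. At $pd=1$ the cluster rule determines only a fraction of order $d^{-2/3}$ of the entries. Even so, for $B=\sigma$ and unknown law it saves a factor $d^{2/3}$ in sample size.

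(ii) The complete-data order is reached at the emergence of the giant cluster. Completing a typical covariate in full needs a connected graph, and hence $pd$ of order $\log d$.

(iii) Since $\Risk$ increases with $B$, replacing $B\leq\sigma$ by any fixed bound on $B/\sigma$ only changes the constants.
\end{Remark}

The proof needs two lemmas. Put $n=\lfloor d/2\rfloor$ and $s=\lceil r/4\rceil$. Let $I_1$ and $J_1$ be the first $n$ rows and columns, and let $I_0$ and $J_0$ be the others. Let $V$ be uniformly distributed on the $n\times s$ matrices with orthonormal columns. Let $\Delta_V$ equal $V^\top/\sqrt s$ on $[s]\times J_1$ and vanish elsewhere, so that $\fro{\Delta_V}=1$.

\begin{Lemma}\label{lem-fano}
Suppose that each $V$ determines an instance of \eqref{model} with parameter $\Theta_0+t\Delta_V$ and covariate law in $\mathcal C$. Let $P_V$ be the law of one observation, possibly with side information. If $\E_V\KL(P_V\|P_0)\leq crd/N$ for some law $P_0$ and a sufficiently small $c$, then $\Risk(\mathcal C)\geq t^2/2$.
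\end{Lemma}

\begin{proof}
If $\fro{V-M}^2\leq s/2$, then $M\neq0$ and $\ip VM\geq\sqrt{s/2}\,\fro M$. For fixed $M$, this has probability at most $e^{-c'ns}$, by concentration of Lipschitz functions on $SO(n)$ \cite{Meckes}. The mutual information between $V$ and the sample is at most $N\E_V\KL(P_V\|P_0)$. By Fano's inequality in its small-ball form \cite{DW}, any estimator has squared error at most $t^2/2$ with probability at most $(crd+\log2)/(c'ns)\leq1/2$.
\end{proof}

The next lemma is the core of the argument. Let $\xi$ be uniform on $\{\pm1\}^d$, indexed by rows, and let $b\sim\N(0,I_d)$, indexed by columns. Take $\xi,b,\Omega,V$ independent. Let $\F$ be generated by $\Omega$ and by the restriction of $(\xi,b)$ to each cluster with at least two vertices, \emph{up to one common sign per cluster}. All observed entries of $\xi b^\top$ are $\F$-measurable. Fix a unit vector $\omega\in\R^s$, write $z=(\omega_j\xi_j)_{j\leq s}$, and put
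\[
g=\xi_d\,|J_0|^{-1/2}\sum_{l\in J_0}b_l,\qquad h=(Vz)^\top(b_1,\dots,b_n)^\top .
\]
Given $(\xi,V)$, these are independent standard normal variables.

\begin{Lemma}\label{lem-contr}
Let $p\geq d^{-2}$, and let $F$ be square integrable for the standard Gaussian measure.

\noindent{\rm(i)} If $F(h)$ has mean zero, then $\E\big(\E[F(h)\mid\F,V]\big)^2\leq C\Pi\,\|F\|_2^2$.

\noindent{\rm(ii)} If $F(g,h)$ has mean zero in each argument separately, then
\[
\E\big(\E[F(g,h)\mid\F,V]\big)^2\leq C\Pi^2\|F\|_2^2 .
\]
\end{Lemma}

\begin{proof}
We use random cluster signs, as in the Swendsen--Wang dynamics \cite{SW}. Give each cluster with at least two vertices an independent uniform sign. Let $D_u$ be the sign of the cluster of vertex $u$, and put $D_u=0$ if $u$ is isolated. Obtain $(\xi',b')$ by multiplying each nonisolated coordinate by $D_u$ and resampling each isolated one. Then $(\xi,b)$ and $(\xi',b')$ are conditionally i.i.d.\ given $\F$. The left side of (ii) therefore equals $\E F(g,h)F(g',h')$.

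Given $(D,\xi,\xi',V)$, the pairs $(g,g')$ and $(h,h')$ are independent standard bivariate normal vectors. Their correlations are
\[
\varrho_0=\xi_d\xi_d'\,m(J_0),\qquad \varrho_1=(Vz)^\top\Lambda\,(Vz').
\]
Here $m(S)$ is the average of $D$ over $S$, and $\Lambda=\operatorname{diag}(D_l)_{l\in J_1}$. Expanding $F$ in orthonormal Hermite polynomials gives
\begin{equation}\label{herm}
\E F(g,h)F(g',h')=\sum_{i,j\geq1}F_{ij}^2\,\E\varrho_0^i\varrho_1^j .
\end{equation}

Let $\mathcal H$ record the numbers of $+1$'s and $-1$'s of $D$ in each of $I_0,I_1,J_0,J_1$. By exchangeability, the four restrictions of $D$ are independent and uniformly permuted given $\mathcal H$. Hence $\varrho_0$ and $\varrho_1$ are conditionally independent, and
\[
\E[\varrho_k\mid\mathcal H]=m(I_k)m(J_k),\qquad k=0,1 .
\]
A uniform orthonormal pair $v_1,v_2\in\R^n$ satisfies
\[
\E(v_1^\top\Lambda v_1)^2=\frac{(\operatorname{tr}\Lambda)^2+2\operatorname{tr}\Lambda^2}{n(n+2)},\qquad
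\E(v_1^\top\Lambda v_2)^2\leq\frac{\operatorname{tr}\Lambda^2}{n(n-1)} .
\]
Splitting $Vz'$ along $Vz$ and its orthogonal complement, we obtain $\E[\varrho_1^2\mid\mathcal H]\leq C\Xi$, where
\[
\Xi=m(I_0)^2+m(I_1)^2+m(J_0)^2+m(J_1)^2+d^{-2}\sum_uD_u^2 .
\]
Also $\varrho_0^2\leq\Xi$. As $|\varrho_k|\leq1$, it follows that $|\E[\varrho_k^j\mid\mathcal H]|\leq C\Xi$ for every $j\geq1$.

Given $\Omega$, each $m(S)$ is a sum of independent signs with coefficients $|K\cap S|/|S|$, and $\sum_uD_u^2\leq Q$. Hence $\E\Xi^2\leq Cd^{-4}\E Q^2\leq C\Pi^2$ by Lemma \ref{lem-perc}. Every expectation on the right side of \eqref{herm} is thus at most $C\Pi^2$, which proves (ii). For (i), the same expansion gives $\sum_{j\geq1}F_j^2\,\E\varrho_1^j\leq C\|F\|_2^2\,\E\Xi\leq C\Pi\|F\|_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
The upper bounds follow from Theorem \ref{thm-up}, Lemma \ref{lem-perc} and the estimator $\hat\Theta=0$.

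\emph{Known law.} Take $\Theta^*=t\Delta_V$ and write $a_j=|a_j|\xi_j$. Reveal all the $|a_j|$ and $\F$ as side information. Given the $|a_j|$, we have $y=\tau h+\epsilon$, where $\tau^2=t^2s^{-1}\sum_{j\leq s}a_j^2$ and $\omega_j\propto|a_j|$. Under $P_0$, let $y$ instead be $\N(0,\sigma^2+\tau^2)$ and conditionally independent of $(\xi,b,\Omega)$.

The likelihood ratio of the full variables is $1+F_y(h)$, where $F_y$ has mean zero. The $\chi^2$ divergence of a bivariate normal law from the product of its marginals gives $\E_y\|F_y\|_2^2=\tau^2/\sigma^2$. The likelihood ratio of the revealed variables is the conditional expectation of $1+F_y(h)$. By $\KL\leq\chi^2$ and Lemma \ref{lem-contr}(i),
\[
\E_V\KL(P_V\|P_0)\leq C\Pi t^2/\sigma^2 .
\]
Lemma \ref{lem-fano} with $t^2=\min\{B^2,c\sigma^2rd/(N\Pi)\}$ proves \eqref{known}.

\emph{Unknown law.} Since $\mathbb G_1\in\mathcal C_1$, it remains to prove
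\begin{equation}\label{goal}
\Risk(\mathcal C_1)\geq cB^2\min\{1,rd/(N\Pi^2)\}.
\end{equation}
As in \cite{WWBS}, we hide a change of the parameter by changing the covariate law. Here the change must also preserve rank one.

Let $X=\xi b^\top$ and $\omega_j=s^{-1/2}$. Then $h=\ip X{\Delta_V}$, and $g=\ip X{\Delta_0}$ for a fixed rank-one matrix $\Delta_0$ of unit norm. Put $\gamma=B/(10\sigma)\leq1/10$, let $0<\delta\leq1/10$, and set $v=3/2-\delta^2$. Let $\mathbb Q$ be the product law of $(\xi,b,\Omega)$ above and an independent $\bar y\sim\N(0,1)$. Write $\phi_v$ for the $\N(0,v)$ density. Define $P_V$ and $P_0$ by their densities with respect to $\mathbb Q$,
\[
L_V=\frac{\phi_v(g-\gamma\bar y+\delta h)}{\phi_1(g)},\qquad L_0=\frac{\phi_{3/2}(g-\gamma\bar y)}{\phi_1(g)} .
\]
Note that $L_0$ does not depend on $V$.

We first check that $P_V$ is an instance of the model. Under $P_V$ we have $g+\delta h=\gamma\bar y+\sqrt v\,\zeta$, with $\bar y,h,\zeta$ independent standard normal. The density depends on $(\xi,b)$ only through $(g,h)$. Therefore $y=\sigma\sqrt{(\gamma^2+v)/v}\;\bar y$ satisfies
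\[
y\mid X\sim\N\big(B_0(g+\delta h),\sigma^2\big),\qquad B_0=\frac{\sigma\gamma}{\sqrt{v(\gamma^2+v)}}\in\Big[\frac B{20},\frac B{10}\Big].
\]
The parameter $B_0(\Delta_0+\delta\Delta_V)$ has norm at most $B$ and rank at most $s+1\leq r$. Moreover $\xi$ is still uniform, and $b$ given $\xi$ is centred Gaussian. Its covariance is the identity, except on a plane where it equals
$\left(\begin{smallmatrix}3/2+\gamma^2&-\delta\\-\delta&1\end{smallmatrix}\right)$.
Its eigenvalues thus lie in $[1/2,2]$. Hence $\E\ip XA^2\geq\fro A^2/2$ and $\E\ip XA^4\leq12\,\E(\xi^\top AA^\top\xi)^2\leq36\fro A^4$, so the law of $X$ belongs to $\mathcal C_1$.

Now restrict both laws to $(\F,\bar y)$, which determines the observation. The function $F_{\bar y}(g,h)=L_V-L_0$ has mean zero in $g$, since both terms are densities. It has mean zero in $h$, since $v+\delta^2=3/2$. Completing the square shows that $\int\phi_v'(g-\mu)^2/\phi_1(g)\,dg\leq Ce^{3\mu^2}$. The Gaussian Poincar\'e inequality in $h$ therefore gives
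\[
\|F_{\bar y}\|_2^2\leq C\delta^2\,\E_he^{3(\gamma\bar y-\delta h)^2}\leq C\delta^2e^{6\gamma^2\bar y^2}.
\]
Minimizing over $g$ gives the pointwise bound $L_0\geq\sqrt{2/3}\,e^{-\gamma^2\bar y^2}$. This is the reason for choosing a conditional variance above $1$. By Lemma \ref{lem-contr}(ii),
\[
\E_V\KL(P_V\|P_0)\leq\E_V\E_{\mathbb Q}\frac{\big(\E_{\mathbb Q}[F_{\bar y}\mid\F,\bar y]\big)^2}{\E_{\mathbb Q}[L_0\mid\F,\bar y]}
\leq C\Pi^2\delta^2\,\E e^{7\gamma^2\bar y^2}\leq C\Pi^2\delta^2 .
\]
Take $\delta^2=c\min\{1,rd/(N\Pi^2)\}$. Lemma \ref{lem-fano} with $t=B_0\delta$ gives \eqref{goal}.
\end{proof}

\section{Covariates with a general spectrum}\label{sec-gen}

We now allow covariates of higher or only approximately low rank, and we add noise to the observed entries. Let $w_1,\dots,w_k$ be positive weights with sum one, where $k$ is arbitrary. Let $\mathbb G_w$ be the law of
\[
X=\sum_{m=1}^k\sqrt{w_m}\,a_mb_m^\top,\qquad a_m,b_m\sim\N(0,I_d)\text{ independent}.
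\]
This family runs from $\mathbb G_1$ to the standard Gaussian ensemble, which is the limit of equal weights as $k\to\infty$. Every member has $\Sigma=I$. Conditioning on the $a_m$ shows that $\E\ip XA^4\leq9\fro A^4$.

In this section we observe $y$, $\Omega$ and $Z=(X+\sqrt\eta\,E)_\Omega$, where $E$ is an independent matrix of standard normal entries and $\eta\geq0$ is known. The cases $p=1$ and $\eta=0$ correspond to the additive noise and missing data models of \cite{LiWu}. Define
\[
q=\frac p{1+\eta},\qquad W(t)=\sum_mw_m1\{qd\,w_m\geq t\}.
\]
Thus $q$ is the efficiency of entrywise correction with known covariance, and $W(t)$ is the covariate energy above a threshold.

\begin{Theorem}\label{thm-gen}
Let $0<B\leq\sigma$. For all $w,p,\eta$ and $N$,
\[
\Risk(\{\mathbb G_w\})\leq C\,\frac{\sigma^2rd}{N\{q+W(225)\}} .
\]
Suppose in addition that $\eta\geq1$, or $pd\leq1/2$, or $pd\geq\log d$. Then, for an absolute constant $c_0>0$,
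\[
\Risk(\{\mathbb G_w\})\geq c\min\Big\{B^2,\ \sigma^2\sqrt{\frac{rd}N},\ \frac{\sigma^2rd}{N\{q+W(c_0)\}}\Big\}.
\]
\end{Theorem}

\begin{Remark}
Assume the additional condition of the theorem, $B=\sigma=1$ and $N\geq rd/q^2$. The last term then attains the minimum.

(i) For equal weights $w_m=1/k$, the rate is $rd/(Nq)$ when $q<c_0k/d$, and $rd/N$ when $q\geq225k/d$. It drops by a factor of order $d/k$ while $q$ changes by a constant factor.

(ii) Let $k=d$ and $w_m\propto m^{-\nu}$ for a fixed $\nu\in(0,1)$, and let $q\geq C_\nu d^{-\nu}$. Then $W(c_0)\asymp W(225)\asymp q^{(1-\nu)/\nu}$, with constants depending on $\nu$. The rate is
\[
\frac{rd}N\,q^{-\min\{1,(1-\nu)/\nu\}} .
\]
As $q\to0$, entrywise correction is therefore optimal exactly when $\nu\leq1/2$.
\end{Remark}

The law of $(X,Z)$ is invariant under signed permutations of rows and of columns. Call a matrix $H=H(\Omega,Z)$ \emph{equivariant} if it commutes with these operations. For such $H$ and $e\neq f$ we have $\E H_eX_f=\E H_eH_f=0$, and the law of $(H_e,X_e)$ does not depend on $e$. Proposition \ref{prop-up} constructs an equivariant matrix correlated with $X$, and Proposition \ref{prop-low} limits all such correlations.

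\begin{Proposition}\label{prop-up}
If $W=W(225)>0$, there is an equivariant $H$ with
\[
\E H_eX_e\geq\tfrac1{10}\sqrt W\,(1+\E H_e^4).
\]
\end{Proposition}

\begin{proof}
We use the convex hull of rank-one sign matrices, as in \cite{SS}. Given $X$, the entries of $Y=Z/p-X$ are independent and centred, and $\E Y_e^2\leq1/q$. Let $Y_j$ be the rows of $Y$, let $u,t$ range over $\{\pm1\}^d$, and let $\xi_j$ be independent signs. Symmetrization and contraction, conditionally on $X$, give (cf.\ \cite{GT})
\[
\E\max_t\sum_j|\ip{Y_j}t|\leq\max_t\sum_j\E|\ip{Y_j}t|+2\,\E\max_t\sum_j\xi_j\ip{Y_j}t .
\]
The last maximum equals $\sum_l|\sum_j\xi_jY_{jl}|$. Bounding first moments by second moments and averaging over $X$, we get
\begin{equation}\label{cut}
\E\max_{u,t}u^\top Yt\leq3d\sqrt{d/q}.
\end{equation}

Let $\sum'$ run over the indices with $qd\,w_m\geq225$, and put
\[
R=W^{-1/2}\sum\nolimits'\sqrt{w_m}\leq\sqrt{Wqd}/15 .
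\]
Let $H$ maximize $\ip H{Z/p}-0.1\sqrt W\sum_eH_e^4$ over $R\operatorname{conv}\{ut^\top\}$. The objective is strictly concave, so $H$ is unique and hence equivariant. The matrix
\[
H^\circ=W^{-1/2}\sum\nolimits'\sqrt{w_m}\operatorname{sign}(a_m)\operatorname{sign}(b_m)^\top
\]
is feasible. It satisfies $\E H^\circ_eZ_e/p=(\E|a_{11}|)^2\sqrt W\geq0.63\sqrt W$ and $\E(H^\circ_e)^4\leq3$. Compare the objective at $H$ and at $H^\circ$, take expectations, use \eqref{cut} and divide by $d^2$. This yields
\[
\E H_eX_e+0.2\sqrt W-0.1\sqrt W\,\E H_e^4\geq(0.63-0.3)\sqrt W,
\]
which implies the claim.
\end{proof}

For the converse we use the information-percolation bound of Abbe and Boix-Adser\`a \cite{ABA}; see also \cite{PW}. Let the vertices of a finite graph carry independent uniform signs $\xi_u$. For each edge $uv$ observe $Y_{uv}=\sqrt{\gamma_{uv}}\,\xi_u\xi_v+\zeta_{uv}$, with independent standard normal $\zeta_{uv}$. Their theorem bounds $\E(\E[\xi_u\xi_{u'}\mid Y])^2$ by the probability that $u$ and $u'$ are connected, when each edge is kept independently with probability
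\[
\E(\E[\xi_u\xi_v\mid Y_{uv}])^2=\E\tanh(\gamma_{uv}+\sqrt{\gamma_{uv}}\,\zeta_{uv})\leq\gamma_{uv}.
\]
A union bound over self-avoiding paths gives
\begin{equation}\label{infoperc}
\E\big(\E[\xi_u\xi_{u'}\mid Y]\big)^2\leq\sum_{\text{paths from }u\text{ to }u'}\ \prod_{e\in\text{path}}\gamma_e .
\end{equation}

\begin{Proposition}\label{prop-low}
Let $\pi_*=\E(\E[X_{11}\mid\Omega,Z])^2$. If $\eta\geq1$, or $pd\leq1/2$, or $pd\geq\log d$, then $\pi_*\leq C\{q+W(c_0)\}$.
\end{Proposition}

\begin{proof}
First let $\eta<1$ and $pd\leq1/2$. Negating all factor coordinates on the cluster of row $1$ preserves their law and $Z$. It negates $X_{11}$ unless column $1$ lies in that cluster. Hence $\pi_*\leq\sum_{\ell\geq1}d^{\ell-1}p^\ell\leq2p\leq4q$.

In the other cases we may assume $W(c_0)\leq1/2$, since $\pi_*\leq1$. Split the indices with $qd\,w_m<c_0$ into groups $L_1$ and $L_2$. If $\eta\geq1$ the split is arbitrary. If $\eta<1$, these weights are at most $2c_0/(pd)$, and for small $c_0$ we can give each group total weight at least $1/5$. Let $X^{(1)}$ and $X^{(2)}$ be the corresponding parts of $X$. The remaining part of $X_{11}$ has variance $W(c_0)$. By symmetry it suffices to prove
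\begin{equation}\label{light}
\big\|\E[X^{(1)}_{11}\mid\Omega,Z]\big\|_2\leq C\sqrt q .
\end{equation}

The idea is that the second group acts as noise for the first. Let $S_j$ be the set of columns observed in row $j$, and let $b_m(S_j)$ be the corresponding subvector of $b_m$. Let $\mathcal A$ be the event that
\begin{equation}\label{mask}
\eta I+\sum_{m\in L_2}w_m\,b_m(S_j)b_m(S_j)^\top\succeq\frac{1+\eta}{20}\,I\qquad\text{for all }j .
\end{equation}
This always holds if $\eta\geq1$. If $\eta<1$, then $pd\geq\log d$, so all $|S_j|\leq8pd$ except with probability $d^{-4}$. Condition on such a mask. For a fixed unit vector, the quadratic form of the sum in \eqref{mask} has mean at least $1/5$. By Bernstein's inequality it deviates from its mean by more than $1/20$ with probability at most $2\exp(-c\,pd/c_0)$. A union bound over rows and over $1/4$-nets of size $9^{8pd}$ gives $\Pp(\mathcal A^c)\leq2d^{-4}$ for small $c_0$. In either case $\|X^{(1)}_{11}1_{\mathcal A^c}\|_2\leq C\sqrt q$.

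Fix $m\in L_1$. Reveal $\Omega$, the absolute values of the coordinates of $a_m$ and $b_m$, and all other factors except the $a_{m'}$ with $m'\in L_2$. This information determines $\mathcal A$. After the known terms are subtracted, the observed entries are $\sqrt{w_m}\,a_{mj}b_{ml}$ plus Gaussian noise. The noise is independent of the unknown signs and independent across rows, with the covariance on the left side of \eqref{mask}. On $\mathcal A$ it is the sum of white noise of variance $(1+\eta)/20$ and an independent Gaussian vector, which we also reveal. Now \eqref{infoperc} applies to the signs of $a_m$ and $b_m$, with
\[
\gamma_{jl}=1\{(j,l)\in\Omega\}\,\frac{20\,w_ma_{mj}^2b_{ml}^2}{1+\eta}.
\]

Multiply \eqref{infoperc} by $a_{m1}^2b_{m1}^21_{\mathcal A}$ and take expectations. Each vertex of a path contributes a Gaussian fourth moment, and there are at most $d^{\ell-1}$ paths of length $\ell$. For $c_0\leq1/120$ we obtain
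\[
\big\|\E[a_{m1}b_{m1}1_{\mathcal A}\mid\Omega,Z]\big\|_2^2\leq\sum_{\ell\geq1}d^{\ell-1}3^{\ell+1}(20qw_m)^\ell\leq Cqw_m .
\]
The triangle inequality bounds $\|\E[X^{(1)}_{11}1_{\mathcal A}\mid\Omega,Z]\|_2$ by $\sum_m\sqrt{w_m}\sqrt{Cqw_m}\leq\sqrt{Cq}$. This proves \eqref{light}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-gen}]
Let $H$ be equivariant with $\beta=\E H_eX_e>0$. Then $G(\Theta)=\Theta-yH/\beta$ has mean $\Theta-\Theta^*$. By sign invariance, $\E H_eH_{e'}X_fX_{f'}$ vanishes unless the four row indices pair up and the four column indices pair up. Its absolute value is at most $\max_{e,f}\E H_e^2X_f^2$. For each of the nine pairings, the sum of $|A_eA_{e'}\Theta^*_f\Theta^*_{f'}|$ is at most $\fro A^2B^2$ by Cauchy--Schwarz. Hence
\[
\E y^2\ip HA^2\leq\big(\sigma^2\E H_e^2+9B^2\max_{e,f}\E H_e^2X_f^2\big)\fro A^2 .
\]
For $H=Z$ we have $\beta=p$, and the bracket is at most $C\sigma^2p(1+\eta)$. So Lemma \ref{lem-alg} applies with $v=C\sigma^2/q$. For the matrix of Proposition \ref{prop-up}, the bracket is at most $C\sigma^2(\E H_e^4)^{1/2}$, and the lemma applies with $v=C\sigma^2/W(225)$. The better choice gives the upper bound.

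For the lower bound, rescale so that $\sigma=1$. We claim that for any $S$ with finite fourth moment and an independent $\epsilon\sim\N(0,1)$, the variable $y=S+\epsilon$ satisfies
\begin{equation}\label{smallkl}
\KL(y\,\|\,\epsilon)\leq\tfrac12(\E S)^2+16\,\E S^4 .
\end{equation}
Put $\bar S=S-\E S$ and $u(y)=\E[\bar S\mid y]$. The log-likelihood ratio has derivative $\E[S\mid y]$. The Gaussian logarithmic Sobolev inequality thus bounds the left side of \eqref{smallkl} by $\frac12(\E S)^2+\frac12\E u^2$. Let $f_S$ and $f$ be the conditional and marginal densities of $y$. By convexity, $\int(\sqrt{f_S}-\sqrt f)^2\leq(\bar S^2+\E\bar S^2)/4$. Hence, by Cauchy--Schwarz,
\[
\E u^2=\E\Big[\bar S\int u\,(f_S-f)\Big]\leq\Big(\E\Big[\bar S^2\int(\sqrt{f_S}-\sqrt f)^2\Big]\Big)^{1/2}(4\,\E u^2)^{1/2}.
\]
So $\E u^2\leq2\,\E\bar S^4\leq32\,\E S^4$, which proves \eqref{smallkl}.

Now take $\Theta^*=t\Delta_V$, and let $P_0$ correspond to $\Theta^*=0$. Apply \eqref{smallkl} to $S=\ip X{\Theta^*}$, conditionally on $(\Omega,Z)$. Since $\E[X\mid\Omega,Z]$ is equivariant, we get $\KL(P_V\|P_0)\leq\pi_*t^2/2+144t^4$. Lemma \ref{lem-fano} with $t^2=c\min\{B^2,\sqrt{rd/N},rd/(N\pi_*)\}$ and Proposition \ref{prop-low} finish the proof.
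\end{proof}

\section{Conclusion}\label{sec-con}

Low rank of the covariates changes the cost of corruption in matrix regression by polynomial factors. For rank-one covariates at bounded signal-to-noise ratio, the observation probability in the minimax rate is replaced by a percolation connection probability. This holds for the known Gaussian law and, when $r\geq2$, for an unknown law in $\mathcal C_1$. The optimal procedure imputes what the data determine and corrects for the rest. For Gaussian factor laws with a general spectrum, a similar gain comes from the components whose weight exceeds a constant multiple of $1/(qd)$.

Several cases remain open. We have not determined the rates at high signal-to-noise ratio, for strongly rectangular matrices, or for an unknown law with $r=1$. Our polynomial-time guarantee loses a factor $\log d$, and we make no running-time claim for the estimator of Proposition \ref{prop-up}. For covariates of higher rank, it remains to locate the threshold exactly, to treat an unknown law, and to remove the restrictions on $N$ and $p$ in the lower bound of Theorem \ref{thm-gen}.

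\end{document}
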